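# Continuous Time Linear Quadratic Regulator With Control Constraints and a Singular or Vanishing Control Weight

Claude

*Autonomous unpublished manuscript*

***Abstract*—The infinite horizon linear quadratic regulator with convex input constraints is considered for the control weights $R+\varepsilon I$, $0\le\varepsilon\le1$, where $R$ is only positive semidefinite and may be zero. The system is controllable and observable, the control set has the origin in its interior and no recession direction in $\ker R$, and no nonzero constant or sinusoidal motion is free of cost. It is shown that optimal controls stop saturating after a time that is locally uniform in the initial state and independent of $\varepsilon$. The gradient of the value function is locally Lipschitz, with constants independent of $\varepsilon$. Open loop and feedback optimality conditions and value function conjugacy follow, also for singular weights. The exclusion of cost-free motions is necessary for saturation to end, and without it the value function can fail to be differentiable.**

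***Index Terms*—Cheap control, convex conjugacy, Fuller phenomenon, input constraints, linear-quadratic regulator, singular control.**

## I. Introduction

For the continuous time linear quadratic regulator with control constraints ($\mathcal{CLQR}$), Goebel and Subbotin [1] established open loop and feedback optimality conditions, conjugacy of the primal and dual value functions, and local Lipschitz continuity of the gradient of the value function. Their control weight is positive definite, and this is used twice. The constraint is inactive near the origin, which reduces the problem to a finite horizon. The Hamiltonian has a Lipschitz gradient, so the regularity theorem of [2] applies. Both properties degenerate as the weight tends to zero. In the limit, optimal controls may saturate, and chatter, arbitrarily close to the origin.

This note shows that the conclusions listed above do not degenerate. Under Assumption 2.1, which holds for every problem treated in [1], we prove the following for the weights $R+\varepsilon I$ with $R\ge0$ and $0\le\varepsilon\le1$.

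- On each sublevel set of the value function, saturation ends by a time that does not depend on $\varepsilon$ (Theorem 3.1).
- On each such set, the gradient of the value function has a Lipschitz constant that does not depend on $\varepsilon$ (Theorem 3.5).
- The optimality conditions and the conjugacy of [1] hold for all these weights, singular ones included (Theorems 3.6 and 3.7).

The uniformity in $\varepsilon$ strengthens [1] even for positive definite weights.

Duality for convex problems on an infinite horizon goes back to [3] and is developed for general Lagrangians in [4]. Singular and cheap control without constraints is classical; see [5]–[7]. With bounded controls and no control cost, arrival at a singular arc in finite time appears in the work of Fuller [8] and of Wonham and Johnson [9]; see also [10]. The closest result known to us is that of Zelikin, Lokutsievskiy, and Hildebrand [11, Th. 1]. For $\ddot x=u$, with $u$ in a planar compact convex neighborhood of $0$ and cost $\int|x|^2$, they prove that the origin is reached in finite time and that the value function has a locally Lipschitz gradient. A class of nilpotent convex problems is analyzed in [12], and finite-time arrival caused by nonsmooth costs in [13].

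The proof in [11] rests on a dilation symmetry, which a general linear system lacks. Here the system may be unstable, may have zeros in both half-planes, and may have coupled channels of different singular orders. We know of no earlier result in this generality, and of none that is uniform in the control weight.

Several ideas are borrowed. Summing the times needed to shrink a state by a fixed factor, and deducing a Lipschitz gradient from finite-time arrival, both occur in [11]. Decay of a tail energy is a familiar way to prove compactness of support [14]. We complete the square as in [5], [6], use the canonical form of [15], [16], and take the duality argument from [1]. The new step is a comparison estimate in which each input channel has its own time scale, depending on both the remaining cost and $\varepsilon$.

## II. Preliminaries and the Dual Problem

Let $R_\varepsilon=R+\varepsilon I$, $\varepsilon\in[0,1]$. The problem $\mathcal{CLQR}_\varepsilon$ is to minimize

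$$J_\varepsilon(x,u)=\int_0^\infty\ell_\varepsilon(x,u)\,dt,\qquad \ell_\varepsilon(x,u)=\tfrac12|Cx|^2+\tfrac12u^TR_\varepsilon u \tag{1}$$

over locally integrable $u:[0,\infty)\to\mathbb R^k$, subject to

$$\dot x=Ax+Bu,\qquad x(0)=\xi\in\mathbb R^n, \tag{2}$$

$$u(t)\in U\quad\text{for almost all }t. \tag{3}$$

The positive definite output weight of [1] has been absorbed into $C$. A *process* is a pair $(x,u)$ solving the differential equation in (2). It is *admissible* if (3) holds, and *feasible* if its cost is also finite. The optimal value is $V_\varepsilon(\xi)$.

*Assumption 2.1 (Standing Assumption):*

i) $R$ is symmetric and positive semidefinite, $(A,B)$ is controllable, and $(A,C)$ is observable.

ii) $U$ is closed and convex, $0\in\operatorname{int}U$, and $U$ has no nonzero recession direction in $\ker R$.

iii) For every real $\omega$, the only complex solution of $i\omega x=Ax+Bu$, $Cx=0$, $Ru=0$ is $(x,u)=0$.

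If $R>0$, the last part of ii) is automatic and iii) follows from observability. If $R=0$, then $U$ is compact and iii) says that $(A,B,C)$ is left invertible with no zeros on the imaginary axis.

The letter $c$ denotes positive constants that may change from line to line. They never depend on $\varepsilon$ or on the process considered.

By ii), there is $M$ such that

$$|u|\le M(1+|R^{1/2}u|)\quad\text{for all }u\in U. \tag{4}$$

Otherwise there are $u_j\in U$ with $|u_j|>j(1+|R^{1/2}u_j|)$, and a cluster point of $u_j/|u_j|$ is a recession direction in $\ker R$. From (4) and observability, every admissible process satisfies

$$|x(t)|^2+\int_t^{t+1}|u|^2ds\le c\Big(1+\int_t^{t+1}\ell_0(x,u)\,ds\Big). \tag{5}$$

Weak compactness in $L^2_{\rm loc}$ now shows that optimal processes exist whenever $V_\varepsilon(\xi)<\infty$, and that the convex function $V_\varepsilon$ is lower semicontinuous. By (5), it grows at least quadratically. Fix $F_s$ with $A+BF_s$ Hurwitz. The feedback $u=F_sx$ is admissible from states near $0$, so there $V_\varepsilon(\xi)\le V_1(\xi)\le c|\xi|^2$.

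Condition iii) has the following consequence.

(Z) *A process on the whole real line with $Cx=0$, $Ru=0$, $x$ bounded, and $u$ uniformly bounded in $L^2$ over unit intervals, is zero.*

Indeed, the distributional Fourier transform of $(x,u)$ is annihilated by the matrix of the equations in iii), and that matrix has a left inverse smooth in $\omega$.

In particular, optimal processes are unique. Two of them have the same $Cx$ and $Ru$ by convexity, and (Z) applies to their difference, extended by zero to $t<0$.

*Lemma 2.2 (Uniform Convergence):* Every feasible process has $x(t)\to0$. For all $b,\lambda>0$ there is $T_0$ such that, whenever $\varepsilon\in[0,1]$ and $V_\varepsilon(\xi)\le b$, the optimal process satisfies $|x(t)|\le\lambda$ and $2V_\varepsilon(x(t))\le\lambda^2$ for $t\ge T_0$.

*Proof:* Fix $b$. We claim that there is an integer $j=j(\lambda)$ with this property: if an admissible process has $J_0\le b$, if $t\ge j$, and if $\int_{t-j}^{t+j}\ell_0\le1/j$, then $|x(t)|\le\lambda$. If not, take a counterexample for each $j$ and translate $t$ to $0$. By (5), along a subsequence the states converge locally uniformly and the controls converge weakly in $L^2_{\rm loc}$. The limit has $|x(0)|\ge\lambda$ and contradicts (Z). The claim gives the first assertion.

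Choose $\lambda'>0$ such that $V_1\le\min\{\lambda^2/2,1/j(\lambda)\}$ on the ball of radius $\lambda'$, and let $j'=j(\lambda')$. One of the first $\lfloor bj'\rfloor+1$ consecutive intervals of length $2j'$ carries cost at most $1/j'$. At its midpoint $t'$ we have $|x(t')|\le\lambda'$. The cost incurred after $t'$ is $V_\varepsilon(x(t'))$, so both estimates hold for $t\ge t'+j(\lambda)$. ∎

A feasible control can be replaced by $F_sx$ once the state is near $0$, and the same construction works from nearby initial states. Hence $X=\operatorname{dom}V_\varepsilon$ is open and independent of $\varepsilon$. Since $V_\varepsilon\le V_1$ and $V_1$ is continuous on $X$, each compact subset of $X$ lies in $\{V_\varepsilon\le b\}$ for some $b$ and all $\varepsilon$.

The *unconstrained value* is the infimum of (1) over processes from $\xi$ with $x,u\in L^2$. It is a quadratic form $\frac12\xi^TP_\varepsilon\xi$, with $0\le P_\varepsilon\le P_1$. Let $\varepsilon>0$. Feasible processes then lie in $L^2$, so $V_\varepsilon(\xi)\ge\frac12\xi^TP_\varepsilon\xi$. The unconstrained optimal control is $u=-R_\varepsilon^{-1}B^TP_\varepsilon x$, and $x^TP_\varepsilon x$ does not increase along it. It therefore satisfies

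$$\sup_{t\ge0}|u(t)|\le c|\xi|/\varepsilon. \tag{6}$$

To define the dual problem, let

$$\rho_\varepsilon(q)=\sup_{u\in U}\{q^Tu-\tfrac12u^TR_\varepsilon u\}. \tag{7}$$

This convex function is finite by (4), and $\partial\rho_\varepsilon(q)$ is the set of maximizers in (7) [17, Th. 23.5]. It need not be differentiable: for $R_\varepsilon=0$ it is the support function of $U$. Let $W_\varepsilon(\eta)$ be the value of the problem

$$\text{minimize }\int_0^\infty\rho_\varepsilon(B^Tp)+\tfrac12|w|^2\,dt,\qquad \dot p=-A^Tp-C^Tw,\quad p(0)=\eta. \tag{8}$$

As $0\in\operatorname{int}U$, we have $\rho_\varepsilon(q)\ge c^{-1}\min\{|q|,|q|^2\}$. For a dual process of finite cost, the $L^1$ norms of $B^Tp$ and $w$ over $[t,t+1]$ thus tend to $0$. Controllability then gives $p(t)\to0$.

For any admissible $(x,u)$ and any dual process $(p,w)$,

$$\tfrac{d}{dt}(x^Tp)=u^TB^Tp-w^TCx\le\ell_\varepsilon(x,u)+\rho_\varepsilon(B^Tp)+\tfrac12|w|^2. \tag{9}$$

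Equality holds exactly when $w=-Cx$ and $u\in\partial\rho_\varepsilon(B^Tp)$.

## III. Main Results

*Theorem 3.1 (End of Saturation):* For all $b,r>0$ there is $T$ with the following property. If $\varepsilon\in[0,1]$ and $V_\varepsilon(\xi)\le b$, then the optimal process satisfies

$$|u(t)|\le r\quad\text{and}\quad V_\varepsilon(x(t))=\tfrac12x(t)^TP_\varepsilon x(t)\qquad\text{for almost all }t\ge T.$$

The proof uses a normal form and two lemmas, which we develop first.

Write $P=P_0$. Apply a constant control on a short interval and then continue almost optimally in the unconstrained problem. Letting the length of the interval tend to $0$ shows that the left side of

$$|Cx|^2+u^TRu+2x^TP(Ax+Bu)=|z|^2,\qquad z=C_Px+D_Pu, \tag{10}$$

is a nonnegative quadratic form. We choose $[C_P\ D_P]$ with independent rows so that (10) holds. Then $D_P^TD_P=R$. For every process with $u\in L^2_{\rm loc}$ and $x(t)\to0$,

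$$2J_\varepsilon(x,u)=\xi^TP\xi+\int_0^\infty|z|^2+\varepsilon|u|^2\,dt. \tag{11}$$

In particular $V_0(\xi)\ge\frac12\xi^TP\xi$. The output $z$ has two further properties.

- From every initial state, the infimum of $\|z\|_{L^2}$ over processes in $L^2$ is $0$. This follows from (11) and the definition of $P$.
- The equations $i\omega x=Ax+Bu$, $z=0$ have only the zero solution. Indeed, $\operatorname{Re}(i\omega x^*Px)=0$, so the Hermitian version of (10) gives $Cx=0$ and $Ru=0$.

The canonical form of Morse and Thorp [15], [16] applies to any linear system with output $z$. It provides state coordinates, matrices $F,K$, and invertible matrices $G,S$ such that, with $u=Fx+Gv$,

$$\dot x=\hat Ax+\hat Bv+Kz,\qquad Sz=\hat Cx+\hat Dv.$$

Here $(\hat A,\hat B,\hat C,\hat D)$ is the direct sum of a) a system without inputs or outputs, b) a controllable system without outputs, c) an observable system without inputs, and d) single-input single-output chains of integrators of lengths $n_i\ge0$.

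The second property above excludes part b), and excludes imaginary eigenvalues in part a). Along a process in $L^2$, the initial state of part c) is bounded by $c\|z\|_{L^2}$, by observability. So is the initial value of the antistable component of part a), by integration from $+\infty$. The first property therefore excludes these states. Part c) has no outputs either, since $[C_P\ D_P]$ has independent rows.

Thus $x=(\zeta,\chi)$, where $\chi=(\chi^1,\dots,\chi^k)$ and $\chi^i\in\mathbb R^{n_i}$, and

$$\begin{aligned}
\dot\zeta&=A_0\zeta+K_0z,\qquad A_0\text{ Hurwitz},\\
\dot\chi^i&=(\chi^i_2,\dots,\chi^i_{n_i},v_i)^T+K_iz,\qquad (Sz)_i=\chi^i_1&&\text{if }n_i\ge1,\\
(Sz)_i&=v_i&&\text{if }n_i=0.
\end{aligned}\tag{12}$$

The output $z$ vanishes on an interval if and only if $\chi$ and $v$ do. In particular, $\chi(t)$ vanishes whenever the zero-input response of $z$ from $x(t)$ vanishes on $[t,t+1]$. By linearity, $|\chi(t)|$ is bounded by a constant times the $L^2(t,t+1)$ norm of $(z,u)$. Since $A_0$ is Hurwitz, we obtain

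$$\zeta(0)=0\quad\Longrightarrow\quad\sup_{t\ge0}|x(t)|^2\le c\int_0^\infty|z|^2+|u|^2\,dt. \tag{13}$$

Next, consider the optimality system of the unconstrained problem,

$$\dot x=Ax+Bu,\qquad\dot p=-A^Tp+C^TCx,\qquad R_\varepsilon u=B^Tp. \tag{14}$$

Let $(x^\circ,u^\circ,p^\circ)$ be an exponentially decaying solution. Let $(x,u)$ be a process of finite cost with $u\in L^2_{\rm loc}$ and $x(t)\to0$. Write $\Delta x=x-x^\circ$, and similarly for the other variables. In the expansion of $J_\varepsilon(x,u)$ about $(x^\circ,u^\circ)$, the cross term is the integral of $\frac d{dt}(p^{\circ T}\Delta x)$. Applying (11) to the difference gives

$$\begin{aligned}2J_\varepsilon(x,u)={}&2J_\varepsilon(x^\circ,u^\circ)-2p^\circ(0)^T\Delta x(0)+\Delta x(0)^TP\Delta x(0)\\&+\int_0^\infty|\Delta z|^2+\varepsilon|\Delta u|^2\,dt.\end{aligned}\tag{15}$$

Hence $(x^\circ,u^\circ)$ is optimal for the unconstrained problem. Also, among processes with a given initial state, minimizing $J_\varepsilon$ is the same as minimizing the last integral.

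*Lemma 3.2 (Slow Extremals):* There are $\varepsilon_0,\kappa>0$ and, for each $\varepsilon\in[0,\varepsilon_0]$, a linear space of solutions of (14), invariant under forward time shifts, with the following property. For every $\zeta_0$, exactly one of its elements has $\zeta^\circ(0)=\zeta_0$, and this element satisfies

$$|x^\circ(t)|+|u^\circ(t)|+|p^\circ(t)|\le ce^{-\kappa t}|\zeta_0|.$$

For $\varepsilon=0$, the elements have $z^\circ=0$, and every process with $z=0$ arises from one of them.

We call the elements of this space *slow extremals*.

*Proof:* Let first $\varepsilon=0$. For each $\zeta_0$, (12) gives exactly one process with $z=0$ and $\zeta(0)=\zeta_0$, and it decays exponentially. The gradient of the left side of (10) vanishes where $z=0$. This says that the process, together with $p=-Px$, solves (14).

Conversely, an exponentially decaying solution of (14) is optimal, so it has $z=0$ by (11). Its arc $p$ is determined by $(x,u)$, by controllability. Thus $\zeta(0)$ parameterizes the exponentially decaying solutions.

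Write (14) as $\mathcal E\dot y=\mathcal A_\varepsilon y$ with $y=(x,u,p)$. If $(i\omega\mathcal E-\mathcal A_0)y=0$, then

$$|Cx|^2=x^*(i\omega I+A^T)p=-u^*Ru.$$

So $(x,u)=0$ by iii), and $p=0$ by controllability. Hence $\det(s\mathcal E-\mathcal A_0)$ has no imaginary roots. In particular, it is not identically zero.

Take a contour $\Gamma$, symmetric about the real axis and lying in a half-plane $\operatorname{Re}s\le-\kappa<0$, that encloses all roots with negative real part. For small $\varepsilon$, define

$$\Pi_\varepsilon(t)=\frac1{2\pi i}\oint_\Gamma e^{st}(s\mathcal E-\mathcal A_\varepsilon)^{-1}\mathcal E\,ds.$$

By the Weierstrass form of a regular pencil [18, Ch. XII], $\Pi_\varepsilon(0)$ is a projection. For $y_0$ in its range, $\Pi_\varepsilon(t)y_0$ is the solution of (14) from $y_0$, and it stays in that range. The projection is continuous in $\varepsilon$, and $|\Pi_\varepsilon(t)|\le ce^{-\kappa t}$.

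At $\varepsilon=0$, the range consists of the initial values of the exponentially decaying solutions, so the map $y\mapsto\zeta$ is an isomorphism on it. By continuity it remains an isomorphism, with uniformly bounded inverse, for small $\varepsilon$. ∎

The second lemma is the central estimate. If a process is cheap on a suitable short interval, then its initial state can be driven to $0$, at comparable cost, by a small control. Put

$$\nu=\max\{1,n_1,\dots,n_k\},\qquad\tau(\delta,\varepsilon)=\max\{\delta^{1/(2\nu+1)},\varepsilon^{1/(2\nu)}\}.$$

*Lemma 3.3 (Steering):* Given $M_1,r>0$, there are $c_1\ge1$ and $\tau_1\in(0,1)$ such that the following holds. Let $\delta>0$, $\varepsilon\ge0$, and $\tau=\tau(\delta,\varepsilon)\le\tau_1$. Suppose that a process on $[0,\tau]$ satisfies

$$\zeta(0)=0,\qquad|v|\le M_1(1+|z|),\qquad\int_0^\tau|z|^2+\varepsilon|v|^2\,dt\le\delta. \tag{16}$$

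Then some process $(\tilde x,\tilde u)$ on $[0,\infty)$, with the same initial state, satisfies

$$\tilde x(t)\to0,\qquad|\tilde u|\le r/2,\qquad\int_0^\infty|\tilde z|^2+\varepsilon|\tilde u|^2\,dt\le c_1\delta.$$

*Proof:* We bound the initial state of each chain, steer each chain as if $K$ were zero, and then correct for $K$.

Consider a chain of length $l=n_i\ge1$. Define its time scale and its amplitude by

$$\sigma=\max\{\delta^{1/(2l+1)},\varepsilon^{1/(2l)}\}\le\tau,\qquad a=(\delta/\sigma^{2l+1})^{1/2}\le1.$$

Then $\varepsilon a^2\sigma\le\delta$, and either $a=1$ or $\varepsilon=\sigma^{2l}$. Set $\chi^i_j(\sigma s)=a\sigma^{l+1-j}\theta_j(s)$ for $s\in[0,1]$. By (12),

$$\theta'=(\theta_2,\dots,\theta_l,\,v_i(\sigma s)/a)^T+g,\qquad g_j(s)=\frac{(K_iz(\sigma s))_j}{a\sigma^{l-j}}.$$

In the norm of $L^2(0,1)$ we have $\|z(\sigma\,\cdot)\|\le(\delta/\sigma)^{1/2}=a\sigma^l$. Hence $\|\theta_1\|\le c$ and $\|g\|\le c$. If $a=1$, the pointwise bound in (16) gives $\|v(\sigma\,\cdot)\|\le2M_1$. If $\varepsilon=\sigma^{2l}$, the integral bound gives $\|v(\sigma\,\cdot)\|^2\le\delta/(\varepsilon\sigma)=a^2$. In both cases $\|v_i(\sigma\,\cdot)/a\|\le c$. A chain of integrators is observable from its first component, so $|\theta(0)|\le c$.

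Fix a smooth function $\psi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $\Lambda\ge1$, let

$$f(s)=\psi(s/\Lambda)\sum_{j=1}^l\theta_j(0)\frac{s^{j-1}}{(j-1)!},$$

$$\bar\chi^i_j(t)=a\sigma^{l+1-j}f^{(j-1)}(t/\sigma),\qquad\bar v_i(t)=af^{(l)}(t/\sigma).$$

For chains of length $0$, put $\bar v_i=0$. Then $(\bar\chi,\bar v)$ solves the chain equations with $K=0$, and $\bar\chi(0)=\chi(0)$. Since $|f^{(l)}|\le c/\Lambda$, we can fix $\Lambda$, depending only on the data, $M_1$ and $r$, such that $|G\bar v|\le r/4$.

Let $S\bar z$ be the vector of outputs of these chains. The $i$th chain is supported in $[0,\Lambda\sigma]$, its state is at most $ca\sigma$, its input at most $ca$, and its output at most $ca\sigma^l$. Therefore

$$\sup|\bar\chi|\le c\tau,\qquad\int_0^\infty|\bar z|^2+\varepsilon\big(|\bar\chi|^2+|\bar v|^2\big)\,dt\le c\delta.$$

In (12), $z$ is a linear function of $(\chi,v)$. Eliminating it gives a system $\dot\chi=A_1\chi+B_1v$ that does not involve $\zeta$. This system is controllable because the full system is. Choose $F_1$ with $A_1+B_1F_1$ Hurwitz, and apply $\tilde v=\bar v+F_1d$, where $d=\tilde\chi-\bar\chi$. With $K_\chi$ denoting the stacked matrices $K_i$,

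$$\dot d=(A_1+B_1F_1)d+K_\chi\bar z,\qquad d(0)=0.$$

So the $L^2$ and $L^\infty$ norms of $d$ are at most $c\delta^{1/2}$. As $\tilde z-\bar z$ is a linear function of $d$, we get $\|\tilde z\|_{L^2}\le c\delta^{1/2}$. As $\tilde\zeta(0)=0$, the $L^2$ and $L^\infty$ norms of $\tilde\zeta$ are also at most $c\delta^{1/2}$. Moreover, $\tilde x(t)\to0$. Finally,

$$|\tilde u|\le|G\bar v|+c\big(|\bar\chi|+|d|+|\tilde\zeta|\big).$$

This gives $\varepsilon\|\tilde u\|_{L^2}^2\le c\delta$. Since $\delta^{1/2}\le\tau$, it also gives $|\tilde u|\le r/4+c\tau$, which is at most $r/2$ if $\tau_1$ is small. ∎

*Proof of Theorem 3.1:* We may assume that $U$ contains the ball of radius $r$ about $0$. We will choose $\varepsilon_1\in(0,\min\{\varepsilon_0,1\}]$ and then $\lambda\in(0,1]$, both small. All other constants are independent of these choices, except $T_0$, which is given by Lemma 2.2 for $b$ and $\lambda$. Let $(x,u)$ be optimal. In Steps 1–3, $\varepsilon\le\varepsilon_1$.

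*Step 1: The tail energy.* For $t\ge T_0$, let $(x^\circ,u^\circ)$ be the slow extremal started at time $t$ with $\zeta^\circ(t)=\zeta(t)$. Using the notation of (15), put

$$E(t)=\int_t^\infty|\Delta z|^2+\varepsilon|\Delta u|^2\,ds.$$

Lemmas 2.2 and 3.2, together with (11), give $E(t)\le c\lambda^2$ and $|u^\circ|\le c\lambda$. We take $\lambda$ so small that $|u^\circ|\le r/2$.

By (4) and $|R^{1/2}u|=|D_Pu|\le|z|+c|x|$, there is $M_1$, independent of $\lambda\le1$, such that

$$|\Delta v|\le M_1(1+|\Delta z|)\quad\text{on }[t,\infty).$$

Let $c_1,\tau_1$ be given by Lemma 3.3 for $M_1$ and $r$. Since $\Delta\zeta(t)=0$, (13) gives

$$\varepsilon\sup_{s\ge t}|\Delta x(s)|^2\le cE(t). \tag{17}$$

If $E(t)=0$, then $\Delta z=0$ and $\Delta\zeta(t)=0$, so the process coincides with the slow extremal from time $t$ on.

*Step 2: Contraction.* We claim that there are $\vartheta,\tau_2\in(0,1)$ such that

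$$E(t)>0,\quad\tau:=\tau(E(t),\varepsilon)\le\tau_2\quad\Longrightarrow\quad E(t+\tau)\le\vartheta E(t). \tag{18}$$

Write $E=E(t)$. Suppose that, for some $\gamma>0$,

$$\int_t^{t+\tau}|\Delta z|^2+\varepsilon|\Delta u|^2\,ds\le\gamma E. \tag{19}$$

Since $G\Delta v=\Delta u-F\Delta x$, (17) yields a constant $c_2\ge1$, independent of $\gamma$, with

$$\int_t^{t+\tau}|\Delta z|^2+\varepsilon|\Delta v|^2\,ds\le c_2(\gamma+\tau)E.$$

Fix $\gamma=1/(4c_1c_2)$ and require $\tau_2\le\min\{\gamma,\tau_1\}$. The last integral is then at most $\delta=E/(2c_1)$, and $\tau(\delta,\varepsilon)\le\tau$. So Lemma 3.3 applies to the difference process, with $t$ as initial time.

The resulting process $(x^\circ+\tilde x,u^\circ+\tilde u)$ starts from $x(t)$. It is admissible, since its control is bounded by $r$. The tail of $(x,u)$ is optimal, so (15) gives $E\le c_1\delta=E/2$. This is impossible. Thus (19) fails, and

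$$\int_{t+\tau}^\infty|\Delta z|^2+\varepsilon|\Delta u|^2\,ds\le(1-\gamma)E.$$

It remains to change the reference. The slow extremal used in $E(t+\tau)$ differs from the continuation of $(x^\circ,u^\circ)$ by the slow extremal with initial value $\Delta\zeta(t+\tau)$. By (12) and the Cauchy–Schwarz inequality, $|\Delta\zeta(t+\tau)|\le c(\tau E)^{1/2}$. Lemma 3.2 and the triangle inequality give

$$E(t+\tau)^{1/2}\le\big((1-\gamma)^{1/2}+c\tau^{1/2}\big)E^{1/2}.$$

For $\tau_2$ small, this proves (18) with $\vartheta=1-\gamma/2$.

*Step 3: Iteration.* Take $\varepsilon_1\le\tau_2^{2\nu}$, and take $\lambda$ so small that $E(T_0)\le\tau_2^{2\nu+1}$. Set $t_0=T_0$ and, as long as $E(t_j)>0$,

$$t_{j+1}=t_j+\tau(E(t_j),\varepsilon).$$

By (18) and induction,

$$E(t_j)\le\vartheta^j,\qquad t_j\le T_0+\sum_{i<j}\vartheta^{i/(2\nu+1)}+j\varepsilon^{1/(2\nu)}\le T_0+c+j\varepsilon^{1/(2\nu)}. \tag{20}$$

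If $\varepsilon=0$, then $E(t)=\int_t^\infty|z|^2ds$, and (20) shows that $z=0$ after time $T_0+c$. From then on the process is a slow extremal, which has both required properties.

If $0<\varepsilon\le\varepsilon_1$, stop at the first $j$ with $E(t_j)\le\varepsilon^4$. Then $j\le1+c\log(1/\varepsilon)$. Since $\varepsilon^{1/(2\nu)}\log(1/\varepsilon)$ is bounded, (20) gives $t_j\le T_0+c$. By (17), $|\Delta x(t_j)|\le c\varepsilon^{3/2}$. By (6), the unconstrained optimal control from $\Delta x(t_j)$ is bounded by $c\varepsilon^{1/2}$. This is at most $r/2$ if $\varepsilon_1$ is small.

By linearity, the unconstrained optimal control from $x(t_j)$ is the sum of that control and $u^\circ$. It is bounded by $r$, so it is admissible, and hence optimal for $\mathcal{CLQR}_\varepsilon$. By uniqueness it is the tail of $u$, and both required properties follow.

*Step 4: The range $\varepsilon_1\le\varepsilon\le1$.* By (6), the unconstrained optimal control from $x(T_0)$ is bounded by $c\lambda/\varepsilon_1$. This is at most $r$ if $\lambda$ is small, and we conclude as in Step 3. ∎

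Condition iii) is exactly what this theorem needs.

*Proposition 3.4 (Necessity of the Rank Condition):* Suppose that i) and ii) of Assumption 2.1 hold and iii) fails. Then $\mathcal{CLQR}_0$ has a periodic (possibly constant) optimal process whose control is continuous and meets the boundary of $U$ in every period.

*Proof:* A nonzero solution of the equations in iii) has $u\ne0$, by observability. Multiply it by $e^{i\omega t}$ and take the real or the imaginary part. This gives a periodic process with $Cx=0$, $Ru=0$, and $u\not\equiv0$. By ii), the numbers $s\ge0$ with $su(t)\in U$ for all $t$ form a compact interval $[0,s^*]$ with $s^*>0$. The process $s^*(x,u)$ has zero cost, so it is optimal. Its control meets the boundary of $U$ by maximality of $s^*$. ∎

*Theorem 3.5 (Uniformly Lipschitz Gradients):* Each $V_\varepsilon$, $\varepsilon\in[0,1]$, is differentiable on $X$. For every $b>0$ there is $L$ such that, for all $\varepsilon\in[0,1]$,

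$$|\nabla V_\varepsilon(\xi)-\nabla V_\varepsilon(\xi')|\le L|\xi-\xi'|\quad\text{whenever }V_\varepsilon(\xi)\le b,\ V_\varepsilon(\xi')\le b.$$

In particular, on each compact subset of $X$ one Lipschitz constant serves for all $\varepsilon$.

*Proof:* Choose $r$ such that $U$ contains the ball of radius $2r$ about $0$, and take $T$ from Theorem 3.1. For $h\in\mathbb R^n$, let $(d_h,e_h)$ be the process from $h$ with control $e_h=0$ on $[0,T]$ and $e_h=F_sd_h$ afterwards. It is linear in $h$. There are $h_0,L>0$ such that $J_1(d_h,e_h)\le\frac L2|h|^2$ for all $h$, and $|e_h|\le r$ when $|h|\le h_0$.

Let $V_\varepsilon(\xi)\le b$ and let $(x,u)$ be optimal from $\xi$. For $|h|\le h_0$, the process $(x+d_h,u+e_h)$ is admissible. Expanding its cost gives a vector $g$ with

$$V_\varepsilon(\xi+h)\le V_\varepsilon(\xi)+g^Th+\tfrac L2|h|^2,\qquad|h|\le h_0. \tag{21}$$

So $g$ is the only subgradient of the convex function $V_\varepsilon$ at $\xi$, and $g=\nabla V_\varepsilon(\xi)$ [17, Th. 25.1].

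Let also $V_\varepsilon(\xi')\le b$ and $|\xi-\xi'|\le h_0$, and put $g'=\nabla V_\varepsilon(\xi')$. Bound the left side of (21) from below by the tangent plane at $\xi'$, and then use (21) at $\xi'$:

$$(g'-g)^Th-\tfrac L2|h|^2\le V_\varepsilon(\xi)-V_\varepsilon(\xi')-g'^T(\xi-\xi')\le\tfrac L2|\xi-\xi'|^2.$$

Taking $h$ of length $|\xi-\xi'|$ in the direction of $g'-g$ gives $|g'-g|\le L|\xi-\xi'|$. The sublevel set is convex, so subdividing segments removes the restriction $|\xi-\xi'|\le h_0$. ∎

For the rest of this section, fix $\varepsilon\in[0,1]$ and omit it from $V$, $W$, $\rho$, and $\ell$. The Hamiltonian is

$$H(x,p)=p^TAx-\tfrac12|Cx|^2+\rho(B^Tp).$$

The Hamiltonian system is now a differential inclusion:

$$\dot x=Ax+Bu,\qquad u\in\partial\rho(B^Tp),\qquad\dot p=-A^Tp+C^TCx. \tag{22}$$

*Theorem 3.6 (Open Loop and Feedback Optimality):* For an admissible process $(x,u)$ from $\xi$, the following are equivalent.

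a) The process is feasible and optimal.

b) There is an arc $p$ such that (22) holds and $x^Tp$ is bounded above.

c) $x(t)\in X$ for all $t$, and $u\in\partial\rho(-B^T\nabla V(x))$ almost everywhere.

In that case, the arc in b) is unique, equals $-\nabla V(x(t))$, and tends to $0$. The pair $(p,-Cx)$ is the unique optimal process of (8) from $p(0)$. Moreover, $H(\xi,-\nabla V(\xi))=0$ for all $\xi\in X$.

Thus the feedback in c), although possibly set-valued, generates exactly one process from each point of $X$.

*Proof:* Assume a), and put $p=-\nabla V(x)$. Then $p(t)\to0$, since $x(t)\to0$ and $\nabla V(0)=0$.

Fix $t>0$, $h\in\mathbb R^n$, and $u'\in L^2(0,t)$ with values in $U$. Let $\dot d=Ad+B(u'-u)$, $d(0)=h$. For $\mu\in[0,1]$,

$$V(\xi+\mu h)\le\int_0^t\ell\big(x+\mu d,\,u+\mu(u'-u)\big)\,ds+V(x(t)+\mu d(t)),$$

with equality at $\mu=0$. Differentiating at $\mu=0$ gives

$$p(t)^Td(t)-p(0)^Th\le\int_0^t(Cx)^TCd+u^TR_\varepsilon(u'-u)\,ds.$$

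With $u'=u$ and $h$ arbitrary, this yields

$$e^{A^Tt}p(t)=p(0)+\int_0^te^{A^Ts}C^TCx\,ds,$$

which is the equation for $p$ in (22). The inequality then reduces to $\int_0^t(R_\varepsilon u-B^Tp)^T(u'-u)\,ds\ge0$. So, for almost every $s$, $u(s)$ is a maximizer in (7) for $q=B^Tp(s)$. This proves b) and c).

Along this process, $-\ell(x,u)=\frac d{dt}V(x)=-p^T(Ax+Bu)$. Hence $H(x,p)=0$ almost everywhere, and at $t=0$ by continuity. This proves the Hamilton–Jacobi equation on $X$.

Assume c). The Hamilton–Jacobi equation gives $\frac d{dt}V(x)=-\ell(x,u)$. Since $V\ge0$, the cost is at most $V(\xi)$, and a) holds.

Assume b). With $w=-Cx$, (9) is an equality. Since $x^Tp$ is bounded above, the primal and dual costs are both finite. So $x(t)\to0$ and $p(t)\to0$, and the two costs add up to $-\xi^Tp(0)$. On the other hand, integrating (9) for arbitrary processes of finite cost gives

$$V(\xi')+W(\eta')\ge-\xi'^T\eta'\quad\text{for all }\xi',\eta'. \tag{23}$$

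Hence both processes are optimal, and (23) is an equality at $(\xi,p(0))$. It follows that $-p(0)\in\partial V(\xi)$, so $p(0)=-\nabla V(\xi)$, and this determines $p$. Any optimal dual process from $p(0)$ must give equality in (9) against $(x,u)$, and so has $w=-Cx$. ∎

*Theorem 3.7 (Value Function Conjugacy):* For all $\xi,\eta\in\mathbb R^n$,

$$W(\eta)=\max_{x}\{-\eta^Tx-V(x)\},\qquad V(\xi)=\sup_{p}\{-\xi^Tp-W(p)\},$$

and the supremum is attained if $\xi\in X$. Furthermore, the following are equivalent:

a) $\xi\in X$ and $\eta=-\nabla V(\xi)$;

b) $-\xi\in\partial W(\eta)$;

c) some solution of (22) from $(\xi,\eta)$ has $(x(t),p(t))\to(0,0)$.

*Proof:* The function $V$ is lower semicontinuous and grows at least quadratically. So the maximum is attained at some $\xi\in X$, and there $\eta=-\nabla V(\xi)$. The proof of Theorem 3.6 shows that (23) is an equality at every such pair. This gives the first formula. The second follows from [17, Th. 12.2], with attainment at $p=-\nabla V(\xi)$. Statements a) and b) are equivalent by [17, Th. 23.5], and a) and c) are equivalent by Theorem 3.6. ∎

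## IV. Computation

Chattering makes the singular problem hard to solve directly, and a common remedy is to add a small control weight. The results above show that the horizon need not grow as this weight is reduced. They also bound the resulting error in the value function and its gradient.

*Corollary 4.1 (Fixed Horizon and Regularization Error):* For every compact $\mathcal K\subset X$ there are $T$ and $c$ such that, for all $\xi\in\mathcal K$ and $\varepsilon\in[0,1]$,

$$V_\varepsilon(\xi)=\min\Big\{\int_0^T\ell_\varepsilon(x,u)\,dt+\tfrac12x(T)^TP_\varepsilon x(T)\ :\ (2),(3)\text{ hold on }[0,T]\Big\},$$

$$0\le V_\varepsilon(\xi)-V_0(\xi)\le c\varepsilon,\qquad|\nabla V_\varepsilon(\xi)-\nabla V_0(\xi)|\le c\varepsilon^{1/2}.$$

*Proof:* Take $b\ge\max_{\mathcal K}V_1$ and $T$ from Theorem 3.1. Let $(x,u)$ be optimal, with adjoint arc $p$. The function $V_\varepsilon$ lies above the unconstrained value and, by Theorem 3.1 and continuity, touches it at $x(T)$. Hence $p(T)=-P_\varepsilon x(T)$. For any other admissible $(x',u')$ from $\xi$, (9) gives

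$$\int_0^T\ell_\varepsilon(x',u')-\ell_\varepsilon(x,u)\,dt\ge p(T)^T(x'(T)-x(T)).$$

Adding the tangent inequality for the terminal cost proves the first formula.

For $\varepsilon=0$, the optimal controls are bounded in $L^2(0,\infty)$, uniformly over $\mathcal K$. This follows from (5) on $[0,T]$, and afterwards the process is a slow extremal. Using these controls in $J_\varepsilon$ gives $V_\varepsilon-V_0\le c\varepsilon$ on $\mathcal K$.

Finally, $V_0\le V_\varepsilon$, convexity of $V_0$, and (21) give

$$(\nabla V_0(\xi)-\nabla V_\varepsilon(\xi))^Th\le c\varepsilon+\tfrac L2|h|^2,\qquad|h|\le h_0.$$

Maximizing the left side over $|h|=h_0\varepsilon^{1/2}$ completes the proof. ∎

The finite horizon problem has no terminal constraint. The horizon $T$ is not explicit, since Lemma 2.2 was proved by compactness.

## V. Examples

*Example 5.1 (Double Integrator):* Let $\dot x_1=x_2$, $\dot x_2=u$, $Cx=x_1$, $U=[-1,1]$, and $R=0$. For $\varepsilon>0$, the unconstrained feedback is $-\varepsilon^{-1/2}x_1-\sqrt2\,\varepsilon^{-1/4}x_2$. The strip on which it is admissible collapses as $\varepsilon\to0$, and the Lipschitz constant of $\nabla\rho_\varepsilon$ is $1/\varepsilon$. Nevertheless, $T$ and $L$ in Theorems 3.1 and 3.5 stay bounded.

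For $\varepsilon=0$ this is Fuller's problem. Its optimal control jumps between $\pm1$ on a curve $x_1=-\beta x_2|x_2|$ with $\beta>0$ [8], [10]. At a switching point other than the origin, $p_2=0$, and $H=0$ gives $p_1x_2=x_1^2/2\ne0$. So $\dot p_2=-p_1\ne0$.

Suppose that $V_0$ were twice differentiable at that point. The derivative $\dot p$ is continuous, and its one-sided values are $-\nabla^2V_0\,(Ax\pm B)$. Hence $\nabla^2V_0\,B=0$, and so $\dot p_2=-B^T\nabla^2V_0\,\dot x=0$, a contradiction. Theorem 3.5 therefore cannot be improved to twice differentiability.

If the output is changed to $x_1+x_2$, Assumption 2.1 still holds, and $V_0$ vanishes on the segment $x_1+x_2=0$, $|x_1|\le1$. Then $W_0$ is not differentiable at $0$. So the differentiability of the dual value function proved in [1] does not extend to singular weights.

*Example 5.2 (A Zero on the Imaginary Axis):* Let $U=[-1,1]$, $R=0$, $\varepsilon=0$, and

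$$A=\begin{bmatrix}0&1&0\\0&0&1\\-5&-1&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&1&0\end{bmatrix}.$$

The transfer function is $s/((s+1)(s^2-4s+5))$. Conditions i) and ii) hold, and iii) fails only at $\omega=0$. We show that $V_0$ is not differentiable at $\xi=(6/5,-1,1)^T$, an interior point of its domain.

The control $u\equiv1$ from $\xi$ gives $x_1=\frac15+e^{-t}$ and $Cx=-e^{-t}$. The equation for $p$ in (22) has the solution $e^{-t}(-\frac54,-\frac12,\frac14)^T$. Adding homogeneous solutions for the eigenvalues $-2\pm i$ of $-A^T$ gives decaying solutions $p^\mu$ with

$$B^Tp^\mu(t)=\tfrac14e^{-t}+\mu e^{-2t}\cos t.$$

For $|\mu|\le\frac14$ this is nonnegative, so (22) holds. Feasible states are bounded by (5), which does not use iii). Integrating (9) therefore shows that $u\equiv1$ is optimal and that $-p^\mu(0)\in\partial V_0(\xi)$ for all these $\mu$. Hence $V_0$ is not differentiable at $\xi$.

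To see that $\xi$ is interior, let $(A_+,B_+)$ be the antistable part of the system. The states of this part that can be driven to $0$ in finite time form a convex set, with support function $d\mapsto\int_0^\infty|d^Te^{-A_+t}B_+|\,dt$. The antistable component of $\xi$ is the equilibrium $-\int_0^\infty e^{-A_+t}B_+\,dt$. For each $d\ne0$, the function $d^Te^{-A_+t}B_+$ changes sign, so this equilibrium is interior to the set. Once the antistable component is $0$, the control $u=0$ has finite cost. Thus $V_0$ is finite near $\xi$.

*Example 5.3 (An Unpenalized Recession Direction):* Let $\dot x=u$, $C=1$, $R=0$, and $U=[-1,\infty)$. Only the last part of ii) fails. For $\xi<0$, large positive controls on short intervals show that $V_0(\xi)=0$, and no process attains this value. So the recession condition cannot simply be omitted.
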